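# Recovery of Approximately Sparse Signals with Random Signs via ℓ₁-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euclidean error of ℓ₁-minimization for approximately sparse signals and dictionaries of coherence μ. An error bound of Wang and Su, which is linear in μ, is false in general. We show that it holds with half of its constant when the small entries have random signs, up to a logarithmic multiple of their ℓ₂-norm. The new constant is optimal for k ≤ (1/μ+1)/4. When all signs and positions are random, the error is linear in μ up to logarithmic factors, for sparsity up to nearly μ⁻². For tight frames with coherence of order m^{-1/2}, the error is within logarithmic factors of the best k-term error in ℓ₂, and it is stable under Gaussian noise.

## 1. Introduction

A basic task in compressed sensing is to reconstruct $w\in\mathbb R^n$ from

$$y=Aw+z,\tag{1}$$

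where $A\in\mathbb R^{m\times n}$ has columns $A_i$ of unit ℓ₂-norm and $z$ is noise. The ℓ₁-methods for this task have the form

$$(P_B)\qquad \widehat w\in\arg\min_x\{\|x\|_1: Ax-y\in B\},\tag{2}$$

with $B=-B$ nonempty, closed and convex. Taking $B=\{0\}$ gives basis pursuit, denoted by $(P)$. A Euclidean ball gives ℓ₁-minimization under the ℓ₂ constraint, and $B=\{q:\|A^Tq\|_\infty\le\lambda\}$ gives the Dantzig selector [1].

Let $0<\mu<1$ satisfy $|\langle A_i,A_j\rangle|\le\mu$ for all $i\ne j$. It is known [2–4] that $(P)$ recovers every $k$-sparse signal from noiseless data if

$$k<\frac12\Big(\frac1\mu+1\Big).\tag{3}$$

Donoho et al. [5] proved stability under noise for $k<(1/\mu+1)/4$, and Cai et al. [6] reached the whole range (3).

Write $w_{\max(k)}$ for the restriction of $w$ to its $k$ entries of largest magnitude, and call $w_{-\max(k)}=w-w_{\max(k)}$ the tail. Wang and Su [7, Theorem 5] state that, under (3) and without noise, $(P)$ satisfies

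$$\|\widehat w-w\|_2\le\frac{2\mu\sqrt{2k}\,\|w_{-\max(k)}\|_1}{1-(2k-1)\mu}.\tag{4}$$

The coefficient is unusually small: for fixed $k$ it is linear in $\mu$. However, the proof applies to $\delta=\widehat w-w$ the inequality $\|\delta\|_2\le\sqrt2\|\delta_{\max(k)}\|_2$, which was derived only for $k$-sparse $w$.

In fact, (4) is false. Let $N>18k$ be odd, and let the columns of $A$ be the $N$ vertices of a regular simplex centered at the origin. Then $\mu=1/(N-1)$, and $\ker A$ is spanned by the all-ones vector $\mathbf 1$. For every $w\in\{\pm1\}^N$, the solution is one of $w\pm\mathbf 1$. The error is $\sqrt N$, whereas the right side of (4) is at most $3\sqrt{2k}$. Thus a valid worst-case coefficient, such as that in [8], is at least of order $\sqrt\mu$.

We ask whether (4) nevertheless describes the error for typical signals. The answer is yes. Random signs in the tail suffice to give (4) with half of its constant, plus a necessary term involving the ℓ₂-norm of the tail. If all signs and positions are random, the factor $\sqrt k$ can be replaced by logarithms, and $k$ can be much larger than (3) allows.

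Random sparse signals in deterministic dictionaries were studied by Tropp [9] and by Candès and Plan [10]. For approximately sparse signals, the closest results we know are those of Barg et al. [11] and of Dossal and Tesson [12]. In [11, Theorem 2.1], the $k$ largest entries have random signs and positions, the tail is arbitrary, and the resulting bound on the full ℓ₂ error is $O(\|w_{-\max(k)}\|_1)$. With a random tail we gain a factor $\mu$, up to logarithms. Bounds by the ℓ₂-norm of the tail cannot hold uniformly with moderate constants when $m\ll n$ [13]. They are known in probability for $(P)$ with matrices having independent random entries [14, 15], and for a special decoder with certain algebraic dictionaries [16]. To our knowledge, none was available for $(P)$ with a general incoherent tight frame.

Section 2 contains the notation and two elementary propositions. Section 3 treats random signs, and Section 4 adds random positions and noise. The theorems are proved in Section 5.

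## 2. Preliminaries

Throughout, $k\ge1$, $0<\eta<1$, and

$$N=\frac1\mu+1,\qquad L=\log\frac{4n}{\eta}.$$

Thus $\mu(N-2k)=1-(2k-1)\mu$ and $\sum_{i\le n}1/i\le1+\log n\le L$. The letter $C$ denotes an absolute constant. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere.

We say that $w$ has *random signs on $T$* if its magnitudes and its entries outside $T$ are fixed, and $w_i=X_i|w_i|$ for $i\in T$, with $X$ uniform on $\{\pm1\}^T$.

We write $u\preceq v$ if each $u_i$ lies between $0$ and $v_i$. Let $(x\wedge x')_i$ be the point closest to $0$ in the segment joining $x_i$ and $x_i'$. If $u\preceq x$ and $u\preceq x'$, then $u\preceq x\wedge x'$. Moreover,

$$2\|x\wedge x'\|_1=\|x\|_1+\|x'\|_1-\|x-x'\|_1.\tag{5}$$

The first proposition is a cone constraint for two signals at once. Only the average of their tails appears in it.

**Proposition 1.** *Let $x$ and $x'$ solve $(P_B)$ for $y=Aw$ and $y=Aw'$, respectively. Put $\bar w=(w+w')/2$ and $b=(x+x')/2-\bar w$. Then, for every index set $T$,*

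$$\|(x\wedge x')_{T^c}\|_1\le\|b_T\|_1+\|\bar w_{T^c}\|_1.\tag{6}$$

*Proof.* Let $d=((x-w)-(x'-w'))/2$. Symmetry and convexity give $\pm Ad\in B$. Hence $x-b=w+d$ and $x'-b=w'-d$ are feasible for the respective problems. By minimality and (5),

$$\|x\wedge x'\|_1\le\|(x-b)\wedge(x'-b)\|_1.$$

The $i$th term on the right is the distance from $0$ to the segment joining $x_i-b_i$ and $x_i'-b_i$. It is at most $|(x\wedge x')_i|+|b_i|$. It is also at most $|\bar w_i|$, since $\bar w_i$ is the midpoint of that segment. Use the first bound on $T$ and the second on $T^c$. □

The second proposition says that a large set of sign vectors contains nearly opposite pairs. This principle goes back to Kleitman [17]. We prove the form we need by Marton's coupling method [18].

**Proposition 2.** *Let $\mathcal E\subset\{\pm1\}^T$ have uniform measure $e^{-h}>0$. There are random vectors $X,X'$, each uniform on $\mathcal E$, such that $J=\{i:X_i=X_i'\}$ has the following properties.*

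*(a) For every $a\in\mathbb R_+^T$, $\ \mathbb E\sum_{i\in J}a_i\le\|a\|_2\sqrt{2h}$.*

*(b) For every map $c:\mathcal E\to\mathbb R_+^T$ with $\|c(\cdot)\|_2\le r$, $\ \mathbb E\sum_{i\in J}\frac12(c_i(X)+c_i(X'))\le2r\sqrt h$.*

*Proof.* Order $T$ and generate the coordinates successively. Let $\theta_i$ be the conditional mean of coordinate $i$ under the uniform law on $\mathcal E$, given that the earlier coordinates are those of $X$. Define $\theta_i'$ in the same way from $X'$. With independent $U_i$ uniform on $[-1,1]$, set

$$X_i=\operatorname{sgn}(\theta_i+U_i),\qquad X_i'=\operatorname{sgn}(\theta_i'-U_i).$$

Both vectors are uniform on $\mathcal E$. The chain rule for relative entropy and Pinsker's inequality give $\sum_i\mathbb E\theta_i^2\le2h$, and likewise for $\theta_i'$. Given $U_{<i}$, the event $i\in J$ has probability $|\theta_i+\theta_i'|/2$. Now (a) follows from the Cauchy–Schwarz inequality.

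For (b), put $q_i=\mathbb P(i\in J\mid U_{<i},X_i)$. Since $X$ is a function of $X_{\le i}$ and $U_{>i}$, we have $\mathbb E[c_i(X)1_{i\in J}]=\mathbb E[c_i(X)q_i]$. If $\theta_i+\theta_i'>0$, agreement can occur only when $X_i=1$, and

$$\mathbb E[q_i^2\mid U_{<i}]=\frac{(\theta_i+\theta_i')^2}{2(1+\theta_i)}\le\theta_i^2+\theta_i'^2.$$

This inequality is clear for $\theta_i\ge0$. For $\theta_i<0$, it follows from $0<\theta_i+\theta_i'\le\theta_i'(1+\theta_i)$. The case $\theta_i+\theta_i'<0$ is symmetric, and $q_i=0$ if the sum vanishes. Hence $\sum_i\mathbb Eq_i^2\le4h$, and $\mathbb E\sum_{i\in J}c_i(X)\le2r\sqrt h$. The same argument applies to $X'$. □

## 3. Recovery of Signals with Random Signs

In this section $z=0$, and $S$ is a fixed set of $k$ indices. The main case is $w_{S^c}=w_{-\max(k)}$. All magnitudes and positions are arbitrary, and so are the signs on $S$.

**Theorem 3.** *Assume (3), and let $w$ have random signs on $S^c$. With probability at least $1-\eta$, every solution of $(P)$ satisfies*

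$$\|\widehat w-w\|_2\le\frac{\mu\sqrt{2k}\,\|w_{S^c}\|_1+7L\,\|w_{S^c}\|_2}{1-(2k-1)\mu}.\tag{7}$$

One might expect cancellation among the signs to remove the ℓ₁ term altogether. The next theorem shows that it does not.

**Theorem 4.** *Assume (3), put $p=\min\{2k,\lfloor N/2\rfloor\}$, and let $0<c<1$. There is an integer $\ell$ with the following property. For every positive multiple $s$ of $\ell$, there are a matrix $A$ with $n=p+s+2^\ell s$ unit columns and coherence at most $\mu$, and a signal $w$ whose tail has exactly $s$ nonzero entries, all of magnitude one, such that*

$$\|\widehat w-w\|_2\ge c\,\frac{\mu\sqrt p\,\|w_{-\max(k)}\|_1}{1-(2k-1)\mu}\tag{8}$$

*for every choice of the signs in the tail and every solution of $(P)$.*

**Remark 5.** In Theorem 4, $L\|w_{-\max(k)}\|_2=O(\sqrt s\log s)=o(s)$ as $s\to\infty$. So the coefficient of the ℓ₁ term in (7) is optimal for all $k\le N/4$, and it is optimal within a factor $\sqrt2$ on the rest of the range (3). The simplex example shows that the ℓ₂ term cannot be dropped either.

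The bound (4) itself holds with probability at least $1-\eta$ whenever the first term of (7) dominates. This is the case, for instance, for a flat tail with at least $25L^2/(k\mu^2)$ entries.

## 4. Recovery of Signals with Random Signs and Positions

Call a random pair $(S,w)$ *generic of order $k$* if $S$ is a uniformly random $k$-subset and, conditionally on $S$ and the magnitudes of $w$, all signs of $w$ are independent and uniform. The magnitudes may depend on $S$ in any way. We replace (3) by

$$n\ge2m,\qquad k\le(100\mu L)^{-2}.\tag{9}$$

We begin with the noiseless case. No assumption on the spectral norm of $A$ is needed.

**Theorem 6.** *Assume (9), let $(S,w)$ be generic of order $k$, and let $z=0$. With probability at least $1-2\eta$, every solution of $(P)$ satisfies*

$$\|\widehat w-w\|_2\le175\,\mu L^{5/2}\|w_{S^c}\|_1+30L\|w_{S^c}\|_2.\tag{10}$$

**Corollary 7.** *Let $n\ge2m$, $K=\lfloor(100\mu L)^{-2}\rfloor\ge2$ and $z=0$. Let $w$ be obtained from a fixed vector by a uniformly random permutation and independent random signs. With probability at least $1-2\eta$, every solution of $(P)$ satisfies*

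$$\|\widehat w-w\|_2\le C\mu L^{5/2}\|w_{-\max(k)}\|_1\qquad\text{for all }k\le K/2.\tag{11}$$

For tight frames the ℓ₁-norm of the tail can be removed, and noise can be included.

**Theorem 8.** *Assume (9) and $AA^T=(n/m)I$. Let $(S,w)$ be generic of order $k$, and let $z\sim\mathcal N(0,\nu^2I_m)$ be independent of it, with $\nu\ge0$. Suppose that $B$ lies in the Euclidean ball of radius $\varepsilon\ge0$. With probability at least $1-4\eta$, every solution of $(P_B)$ satisfies*

$$\|\widehat w-w\|_2\le C\mu\sqrt m\,L^{5/2}\big(\|w_{S^c}\|_2+\nu\sqrt m+\varepsilon\big).\tag{12}$$

**Remark 9.** Theorem 8 does not require $z\in B$. It covers $(P)$, the ℓ₂ constraint, and the Dantzig selector with $\varepsilon=\lambda\sqrt m$.

If $\mu=O(m^{-1/2})$, as for equiangular tight frames and unions of mutually unbiased bases, the factor in (12) is $O(L^{5/2})$, and $k$ may be of order $m/L^2$. The same bound holds for each fixed signal if the columns of the frame are permuted and signed at random.

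For such $\mu$, (11) is optimal up to logarithms. Indeed, let $w$ have $2m$ nonzero entries, all $\pm1$. Problem $(P)$ has an $m$-sparse solution, whose error is at least $\sqrt m=\|w\|_1/(2\sqrt m)$. We have not determined the best powers of $L$ in any of the bounds.

## 5. The Proofs of the Theorems

We use three standard facts.

**(A)** The matrix $M=I-A^TA$ has zero diagonal and entries bounded by $\mu$ in magnitude. If $Ad=0$, then $d=Md$. Hence $|d_i|\le\mu(\|d\|_1-|d_i|)$, that is, $N\|d\|_\infty\le\|d\|_1$.

**(B)** If $\|w+d\|_1\le\|w_S\|_1+a$, then the triangle inequality gives

$$\|d\|_1\le2\|d_S\|_1+\|w_{S^c}\|_1+a.$$

**(C)** The Welch bound [19] states that $\mu^2\ge(n-m)/(m(n-1))$. Under (9), it gives $\mu^2\ge1/(2m)\ge1/n$. Consequently $k/n\le(100L)^{-2}$ and $n\ge10^4L^2$.

*Proof of Theorem 3.* Put

$$\sigma_1=\|w_{S^c}\|_1,\quad\sigma_2=\|w_{S^c}\|_2,\quad\tau=\frac{\sigma_1}{N-2k},\quad r=\frac{N\sigma_2}{N-2k}.$$

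If $\sigma_2=0$, facts (A) and (B) give $\widehat w=w$. Assume $\sigma_2>0$.

Consider two choices of signs, with signals $w,w'$ and solutions $x,x'$. Define $\bar w$ and $b$ as in Proposition 1, and put $v=x-w_S$, $v'=x'-w_S$ and $\rho=\|\bar w_{S^c}\|_1$. We have $Ab=0$ and $\|\bar w+b\|_1\le\|w_S\|_1+\sigma_1$. Facts (A) and (B) give $N\|b\|_\infty\le2k\|b\|_\infty+\rho+\sigma_1$, so

$$\|b\|_\infty\le\tau+\frac{\rho}{N-2k}.\tag{13}$$

Let $u$ be $t$-sparse, with $u\preceq v$ and $u\preceq v'$. Then $u\preceq(v+v')/2=b+\bar w_{S^c}$. Therefore $\|u\|_1\le t\|b\|_\infty+\rho$ and $\|u_S\|_1\le\|b_S\|_1$. Also $\|u_{S^c}\|_1\le\|b_S\|_1+\rho$ by (6). Combining these bounds with (13), we obtain

$$\|u\|_1\le\min(t,2k)\|b\|_\infty+\rho\le\min(t,2k)\,\tau+\frac{N\rho}{N-2k}.\tag{14}$$

Now fix a $t$-sparse $u$. Let $\mathcal E$ be the set of sign vectors for which some solution has $u\preceq v$. If $\mathcal E$ is nonempty, choose one such solution for each of its elements and use the coupling of Proposition 2. Since $\rho=\sum_{i\in J}|w_i|$, taking expectations in (14) gives $\|u\|_1\le\min(t,2k)\tau+r\sqrt{2h}$. Thus

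$$\mathbb P(\mathcal E)\le e^{-2tL}\quad\text{if}\quad\|u\|_1\ge\min(t,2k)\,\tau+2r\sqrt{tL}.\tag{15}$$

Taking $w'=w$ and $x'=x$ in (13) shows that $\|v\|_\infty\le2\tau+\sigma_2\le2\sqrt n\,r$. There are at most $(5n^2)^t$ vectors that are $t$-sparse and whose entries are multiples of $r/\sqrt n$ of magnitude at most $2\sqrt n\,r$. Apply (15) to those of them that meet its condition, for every $t$. The union of the resulting events has probability at most $\sum_{t\ge1}(5n^2e^{-2L})^t\le\eta$.

Outside this union, round $v_{\max(t)}$ toward zero to the grid. This loses at most $r\sqrt t$ in ℓ₁-norm. Hence every solution satisfies

$$\|v_{\max(t)}\|_1\le\min(t,2k)\,\tau+3r\sqrt{tL}\qquad(1\le t\le n).$$

The right side equals $\sum_{i\le t}a_i$, where $a_i=\tau1_{i\le2k}+3r\sqrt L(\sqrt i-\sqrt{i-1})$. Let $v^*$ be the decreasing rearrangement of $|v|$. Summation by parts gives $\|v\|_2^2\le\sum_iv_i^*a_i$. Since $\sqrt i-\sqrt{i-1}\le i^{-1/2}$, it follows that

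$$\|v\|_2\le\|a\|_2\le\sqrt{2k}\,\tau+3rL.$$

Finally, $\|x-w\|_2\le\|v\|_2+\sigma_2$ and $r\le2\sigma_2/(1-(2k-1)\mu)$. This proves (7). □

*Proof of Theorem 4.* Note that $k\le p\le N/2$. Choose unit vectors $g_1,\dots,g_p$ with mutual inner products $-\mu$. They exist and are linearly independent because $p<N$. For $0<\gamma<1$, put

$$g=\sum_{i\le k}g_i+(1-\gamma)\sum_{k<i\le p}g_i,\qquad\theta=k-(1-\gamma)(p-k)\in(0,k].$$

Fix $0<\alpha<1/(N-p)$. As $\gamma\to0$, we have $\langle g,g_i\rangle\to\mu(N-p)$ and $\|g\|_2^2\to\mu p(N-p)$. For small $\gamma$, therefore,

$$\alpha|\langle g,g_i\rangle|\le\mu,\qquad\alpha^2\|g\|_2^2<\mu.$$

Since $0<\theta\alpha<1$, we can choose $\beta\in(1-\theta\alpha,1)$. Take $\alpha$ close to $1/(N-p)$, then $\gamma$ small, and then $\beta$ close to $1-\theta\alpha$. In the limit $(1-\gamma)\alpha/\beta$ tends to $1/(N-2k)$, so we can arrange that

$$\frac{(1-\gamma)\alpha}{\beta}\ge\frac c{N-2k}.\tag{16}$$

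Choose $\ell\ge2$ with $\alpha^2\|g\|_2^2+2/(\ell-1)\le\mu$.

Let $e_1,\dots,e_s$ be orthonormal and orthogonal to all $g_i$. Divide their indices into blocks $I$ of size $\ell$. For each block $I$ and each $\pi\in\{\pm1\}^I$, take a regular simplex of unit vectors $f_{I,\pi,1},\dots,f_{I,\pi,\ell}$ with sum zero, in a new orthogonal subspace. The columns of $A$ are the $g_i$, the $e_i$, and the vectors

$$d_{I,\pi,j}=\frac\beta\ell\sum_{i\in I}\pi_ie_i+\alpha g+\kappa f_{I,\pi,j},\qquad\kappa^2=1-\frac{\beta^2}\ell-\alpha^2\|g\|_2^2>0.$$

All columns have unit norm. The inner product of two distinct vectors $d_{I,\pi,j}$ has magnitude at most $1/\ell+\alpha^2\|g\|_2^2+1/(\ell-1)\le\mu$. Their inner products with the $g_i$ and the $e_i$ are also at most $\mu$ in magnitude.

Let $w$ have coefficient $H\ge\max\{2,\alpha s/\beta\}$ on $g_1,\dots,g_k$, arbitrary coefficients $\xi_i=\pm1$ on the $e_i$, and zeros elsewhere.

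Suppose that $Ax=Aw$. Projecting onto each simplex subspace shows that the coefficient of $d_{I,\pi,j}$ in $x$ does not depend on $j$. Write it as $\zeta_{I,\pi}/\beta$, and put

$$t=\frac{\ell\alpha}\beta\sum_{I,\pi}\zeta_{I,\pi},\qquad Z_I=\sum_\pi|\zeta_{I,\pi}|.$$

The coefficient of $g_i$ is then $H-t$ for $i\le k$ and $-(1-\gamma)t$ for $i>k$. The coefficients on block $I$ form the vector $\xi_I-\sum_\pi\zeta_{I,\pi}\pi$. Hence

$$\begin{aligned}\|x\|_1&\ge kH-\theta t+\ell\sum_I\Big[(1-Z_I)_++\frac{Z_I}\beta\Big]\\&\ge kH+\ell\sum_I\Big[(1-Z_I)_++\frac{1-\theta\alpha}\beta Z_I\Big]\ \ge\ kH+\frac{1-\theta\alpha}\beta\,s.\end{aligned}$$

Equality holds throughout if $\zeta_{I,\pi}=1$ for $\pi=\xi_I$ and $\zeta_{I,\pi}=0$ otherwise. So equality holds for every solution of $(P)$. Since $0<(1-\theta\alpha)/\beta<1$, equality in the last step forces all $Z_I=1$. Since $\theta>0$, equality in the second step then forces $t=\alpha s/\beta$. The error on $g_1,\dots,g_p$ has norm at least $(1-\gamma)\sqrt p\,t$, and (16) gives (8). □

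The results of Section 4 need two lemmas. The first uses Maurey's empirical method, as in Rudelson and Vershynin [20]. A null space property on random supports also appears in [21].

**Lemma 10.** *Assume (9), and let $S$ be a uniformly random $k$-subset. With probability at least $1-\eta$, all $d\in\ker A$ satisfy*

$$\|d_S\|_1\le\frac{\|d\|_1}{10},\qquad\|d_S\|_2\le\frac{0.06}L\|d\|_2+5\mu L^{3/2}\|d\|_1.\tag{17}$$

*Proof.* For an integer $q\ge1$, put $\lambda_q=\mu\sqrt{2L/q}$. Let $\mathcal V_q$ be the set of averages of $q$ signed columns of $M$, with repetitions allowed. It has at most $(2n)^q$ elements. For $v\in\mathcal V_q$, put $T_v=\{i:|v_i|>2\lambda_q\}$.

Sampling without replacement has exponential moments no larger than sampling with replacement [22, Theorem 4]. Hence $\mathbb Ee^{|S\cap T_v|}\le e^{2k|T_v|/n}$. By Markov's inequality, except with probability $\sum_{q\ge1}(2ne^{-L})^q\le\eta$,

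$$|S\cap T_v|\le\frac{2k}n|T_v|+qL\qquad\text{for all }q\text{ and all }v\in\mathcal V_q.\tag{18}$$

Assume (18), and let $Ad=0$ and $\|d\|_1=1$. By fact (A), $d$ is the mean of a random signed column of $M$. Hoeffding's inequality shows that the average of $q$ independent copies is within $\lambda_q$ of $d$ in every coordinate with probability at least $1-2ne^{-L}>0$. So some $v\in\mathcal V_q$ satisfies

$$\{i:|d_i|>3\lambda_q\}\subset T_v\subset\{i:|d_i|>\lambda_q\}.$$

For $0<\lambda\le\mu$, take $q=\lceil18\mu^2L/\lambda^2\rceil\le19\mu^2L/\lambda^2$. Then $\lambda/4\le\lambda_q\le\lambda/3$, and (18) gives

$$\#\{i\in S:|d_i|>\lambda\}\le\frac{2k}n\,\#\{i:|d_i|>\lambda/4\}+\min\Big\{k,\frac{19\mu^2L^2}{\lambda^2}\Big\}.$$

Since $\|d\|_\infty\le\mu$, we may integrate over $(0,\mu)$ against $d\lambda$ and against $2\lambda\,d\lambda$. Splitting the second integral at $\mu/\sqrt k$, we obtain

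$$\|d_S\|_1\le\frac{8k}n+2\sqrt{19k}\,\mu L,\qquad\|d_S\|_2^2\le\frac{32k}n\|d\|_2^2+\mu^2+19\mu^2L^2\log k.$$

Now (17) follows from (9), fact (C), and $1+\log k\le L$. □

**Lemma 11.** *Assume (9), and fix a set $S$ satisfying (17) for all $d\in\ker A$. Let $w$ have random signs on all coordinates, and let $y=Aw$. Fix $\rho\ge\|w_{S^c}\|_2$ and $0\le D\le3\sqrt n\,\rho$. With probability at least $1-\eta$, every solution $x$ of $(P_B)$ that admits a decomposition*

$$x-w_S=d+v,\qquad Ad=0,\quad\|d\|_1\le D,\quad\|v\|_2\le\rho,\tag{19}$$

*satisfies $\|x-w\|_2\le30L\rho+70\mu L^{5/2}D$.*

*Proof.* The case $\rho=0$ is immediate, so let $\rho>0$. For a solution $x$, put $\delta=x-w$. Define $c_i=|\delta_i|$ on $S$ and $c_i=|w_i|$ on $S^c$.

Fix $r>0$ and a vector $u$ supported in $S^c$. Let $\mathcal E$ be the set of sign vectors for which some solution has $u\preceq x$ and $\|c\|_2\le r$, and choose one such solution for each element. Take $X,X'\in\mathcal E$ with agreement set $J$. The average signal $\bar w$ vanishes outside $J$, so (6) with $T=J\cap S$ gives

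$$\|u\|_1\le\sum_{i\in J\cap S}|b_i|+\sum_{i\in J\setminus S}|w_i|\le\frac12\sum_{i\in J}\big(c_i(X)+c_i(X')\big).$$

By Proposition 2(b),

$$\mathbb P(\mathcal E)\le\exp\big(-\|u\|_1^2/(4r^2)\big).\tag{20}$$

Apply (20) for each $r\in\{\rho,2\rho,\dots,2^{n-1}\rho\}$, each $t\ge1$, and each $u$ with exactly $t$ nonzero entries, all equal to $\pm r\sqrt{8L/t}$. The union of these events has probability at most $n\sum_{t\ge1}(2ne^{-2L})^t\le\eta$. Outside this union, $\|c\|_2\le r$ implies that the $t$th largest magnitude in $x_{S^c}$ is below $r\sqrt{8L/t}$ for every $t$. In that case $\|x_{S^c}\|_2\le\sqrt8\,rL$.

Under (19), we have

$$\|c\|_2\le\|\delta_S\|_2+\rho\le D+2\rho\le2^{n-1}\rho,$$

where the last step uses fact (C). So one of the listed values $r$ satisfies $\|c\|_2\le r\le2(\|\delta_S\|_2+\rho)$. It follows that

$$R:=\|x-w_S\|_2\le\|\delta_S\|_2+\|x_{S^c}\|_2\le7L(\|\delta_S\|_2+\rho).$$

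On the other hand, (17) and (19) give

$$\|\delta_S\|_2\le\frac{0.06}L(R+\rho)+5\mu L^{3/2}D+\rho.$$

Together these yield $R\le\frac12(R+\rho)+14L\rho+35\mu L^{5/2}D$. Solving for $R$ and using $\|x-w\|_2\le R+\rho$ completes the proof. □

*Proof of Theorem 6.* Condition on a set $S$ satisfying (17) and on the magnitudes of $w$. For every solution, fact (B) and (17) give $\|\widehat w-w\|_1\le\frac52\|w_{S^c}\|_1$. Hence (19) holds with $d=\widehat w-w$, $v=w_{S^c}$, $\rho=\|w_{S^c}\|_2$ and $D=\frac52\|w_{S^c}\|_1$. Lemmas 10 and 11 give (10). □

*Proof of Corollary 7.* Apply Theorem 6 with order $K$, taking for $S$ the image under the permutation of a fixed set of $K$ largest entries. Every entry of $w_{S^c}$ has magnitude at most $\|w_{-\max(k)}\|_1/(K-k)$. Therefore, as in [7, Proposition 1],

$$\|w_{S^c}\|_2\le\frac{\|w_{-\max(k)}\|_1}{\sqrt{K-k}}\le200\mu L\|w_{-\max(k)}\|_1.$$

Substituting this into (10) gives (11). □

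*Proof of Theorem 8.* We first move the noise into the signal, as in [23, Lemma 1]. By tightness, we may take $z=Ag$, where $g\sim\mathcal N(0,(m/n)\nu^2I_n)$ is independent of $(S,w)$. Given $S$, the law of $w+g$ is invariant under changes of the coordinate signs. So $(S,w+g)$ is generic of order $k$. Gaussian concentration and fact (C) give $\|g\|_2\le2\nu\sqrt m$ except with probability $e^{-n/2}\le\eta$. Since $\mu\sqrt m\ge1/\sqrt2$, it suffices to prove (12) for $\nu=0$ with probability at least $1-3\eta$.

Condition on a set $S$ satisfying (17) and on the magnitudes, and put $\xi=w_{S^c}$. The quantity $Z=\|A\xi\|_2^2-\|\xi\|_2^2$ is a polynomial of degree two in the signs, and $\mathbb EZ^2\le2\mu^2\|\xi\|_2^4$. For such polynomials, hypercontractivity [24, Theorem 9.21] gives

$$(\mathbb E|Z|^q)^{1/q}\le(q-1)(\mathbb EZ^2)^{1/2}\qquad(q\ge2).$$

Taking $q=L$, we obtain $\mathbb P(|Z|>\|\xi\|_2^2)\le(\sqrt2\mu L)^L\le\eta$. We may thus work on the event $\|A\xi\|_2\le2\|\xi\|_2$. Put $\rho=2\|\xi\|_2+\varepsilon$.

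The remaining step follows the quotient argument of [14]. The right inverse $A^+=(m/n)A^T$ satisfies $\|A^+f\|_2\le\|f\|_2$ and $\|A^+f\|_1\le\sqrt m\|f\|_2$ for all $f\in\mathbb R^m$. The vector $w_S+A^+A\xi$ is feasible, so every solution has $\|\widehat w\|_1\le\|w_S\|_1+\sqrt m\,\rho$. Set

$$v=A^+A(\widehat w-w_S),\qquad d=\widehat w-w_S-v.$$

Then $Ad=0$. Since $\|A(\widehat w-w_S)\|_2\le\rho$, we have $\|v\|_2\le\rho$ and $\|w_S+d\|_1\le\|w_S\|_1+2\sqrt m\,\rho$. Fact (B), applied to $w_S$, and (17) give $\|d\|_1\le\frac52\sqrt m\,\rho$. Outside the exceptional event of Lemma 11, therefore,

$$\|\widehat w-w\|_2\le\big(30L+175\mu\sqrt m\,L^{5/2}\big)\rho.$$

The three exceptional events have total probability at most $3\eta$, and (12) follows. □
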